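# NOISE AMPLIFICATION AND LIMITS ON THE RELAXATION PARAMETERS FOR CONSTRAINED SIRT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which precomputed positive relaxation parameters keep the noise error of SIRT under control when the iterates are projected onto a convex set. Noise amplification is measured in the worst case over all problems and noise levels, and parameters are measured in units of $1/\sigma_1^2$. If the amplification is of smaller order than the sum of the parameters, then their mean is asymptotically at most $2$ for general convex sets and at most $5/2$ for boxes. Both constants are sharp. For example, if the parameters $1$ and $\beta$ alternate, then the amplification for boxes is of order $\sqrt{k}$ when $\beta<4$ and exponential when $\beta>4$. For general convex sets the transition is at $\beta=3$. We also find the stability threshold for convex sets and every period, and the exact asymptotic amplification for nonsummable parameters with a limit below $2$.

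**Key words.** SIRT methods, projected Landweber iteration, semi-convergence, relaxation parameters, box constraints

**AMS subject classifications.** 65F10, 65F22, 65R32

## 1. Introduction

The Simultaneous Iterative Reconstruction Techniques (SIRT), such as the methods of Landweber and Cimmino, regularize by early termination. Their error consists of an iteration error and a noise error, and the relaxation parameters influence both. Elfving, Nikazad, and Hansen [8] located the peak of the noise amplification for a fixed parameter, and used it to design strategies that restrain the noise error.

In tomography it is common to add a projection that enforces nonnegativity or other prior information. The singular value decomposition then no longer describes the iterates. We ask which strategies still control the noise error, and whether the answer depends on the kind of constraint.

Consider the system $Ax\simeq b$ with $b=\bar b+\delta b$, a symmetric positive definite matrix $M$, and a nonempty closed convex set $C$ with Euclidean projection $P_C$. A *box* is a product of closed intervals, possibly unbounded.

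ALGORITHM P-SIRT. Given parameters $\lambda_k>0$, put $x^0=0$ and compute

$$x^{k+1}=P_C\big(x^k+\lambda_kA^TM(b-Ax^k)\big),\qquad k=0,1,2,\ldots.$$

Let $\sigma_1=\|M^{1/2}A\|$. We replace $A$, $b$, $\lambda_k$ by $M^{1/2}A/\sigma_1$, $M^{1/2}b/\sigma_1$, $\sigma_1^2\lambda_k$, and assume from now on that $M=I$ and $\|A\|\le1$. The classical parameter interval is then $(0,2)$. The sequence $\{\lambda_k\}$ is always fixed in advance, independently of $b$.

Let $\bar x^k$ be the iterates for the data $\bar b$. We define the *noise amplification* by

$$N_k^{\rm cvx}=\sup\frac{\|x^k-\bar x^k\|}{\|\delta b\|},$$

where the supremum is over all dimensions, all $A$ with $\|A\|\le1$, all $C$, all $\bar b$, and all $\delta b\ne0$. Restricting $C$ to boxes defines $N_k^{\rm box}\le N_k^{\rm cvx}$. We say that $N_k$ *grows exponentially* if $\liminf N_k^{1/k}>1$. We also put

$$T_k=\sum_{j=0}^{k-1}\lambda_j,\qquad \pi_k(t)=\prod_{j=0}^{k-1}(1-\lambda_jt),\qquad \nu_j=1+|1-\lambda_j|.$$

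When $\sigma^2T_k\le1$, the filter factor $1-\pi_k(\sigma^2)$ lies between $1-\exp(-\sigma^2T_k)$ and $\sigma^2T_k$. Thus the mean parameter $T_k/k$ measures how fast the components with small singular values are recovered.

Our main results are collected in the following table. In the first two rows, reversing the strict inequality gives exponential growth.

| | convex sets | boxes |
|---|---|---|
| period two: $N_k$ has order $\sqrt k$ if | $(\nu_0+\nu_1)/2<2$ | $\sqrt{\nu_0\nu_1}<2$ |
| the special case $1,\beta,1,\beta,\ldots$ | $\beta<3$ | $\beta<4$ |
| sharp bound on $\limsup T_k/k$ when $N_k=o(T_k)$ | $2$ | $5/2$ |

For a fixed parameter and no constraint, the bound $O(\sqrt k)$ is classical [9, Lemma 6.2]. Regularization by the projected iteration was studied by Eicke [6]. Elfving, Hansen, and Nikazad [7] bound its noise error for nonincreasing parameters, with an estimate that involves the smallest singular value. For arbitrary parameters, the closest work is that of Chouzenoux, Della Valle, and Pesquet [4], which builds on [5]. They give computable upper bounds for the Lipschitz constant with respect to the data. These bounds hold for all firmly nonexpansive maps, so they do not distinguish boxes from other sets.

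Long steps combined with projections were tested by Setzer, Steidl, and Morgenthaler [10], who point out the difficulty of proving convergence even for period two. Bok and Altschuler [3] observe that projections can destroy the contractivity of Chebyshev steps, and prove that the silver steps of [1] do accelerate the projected iteration. Their theorem concerns the objective value for fixed data. We shall see that the noise amplification of the silver steps is exponential. Attia and Koren [2] found a related instability for Nesterov's method on smooth convex functions. To our knowledge, the thresholds in the table are new.

Section 2 contains the estimates for the noise error. In Section 3 we use them to classify relaxation strategies, and in Section 4 we apply the results to strategies from the literature.

## 2. Analysis of the noise error

### 2.1. A linear recursion

Put $B=A^TA$ and $F_j=I-\lambda_jB$, and consider

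$$e^0=0,\qquad e^{j+1}=D_{j+1}\big(F_je^j+\lambda_jA^Td\big).\tag{2.1}$$

Projection onto an interval is nondecreasing and nonexpansive. Hence, for a box, the noise error $e^j=x^j-\bar x^j$ satisfies (2.1) with $d=\delta b$ and with diagonal matrices $D_j$ whose entries lie in $[0,1]$. This is a standard device; cf. [5]. We need a converse, which says that any prescribed sequence of projectors can be produced by the algorithm.

PROPOSITION 2.1. *Let $\|A\|\le1$ and $\|d\|=1$, and let $e^k$ be given by* (2.1).

(a) *If $D_1,\dots,D_k$ are diagonal with entries in $\{0,1\}$, then $N_k^{\rm box}\ge\|e^k\|$.*

(b) *If they are orthogonal projectors, then $N_k^{\rm cvx}\ge\|e^k\|$.*

*Both bounds are obtained from problems whose noise-free system has a solution in $C$. In* (a), *$C$ is the nonnegative orthant.*

*Proof.* We add slowly converging unknowns that act as a clock. Let $S$ be a diagonal matrix of order $k+1$ with distinct entries in $(0,1)$, so small that $\lambda_j\|S\|^2<1$ for $j<k$. Let $\mathbf 1$ denote a vector of ones. Since $\pi_j$ has degree $j$, the vectors $h^j=\pi_j(S^2)\mathbf 1$, $0\le j\le k$, form a basis.

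(a) By continuity we may assume $\|A\|<1$. For a matrix $E$ chosen below, let

$$A_\epsilon=\begin{pmatrix}A&0\\ \epsilon E&S\end{pmatrix},\qquad \bar b=A_\epsilon\begin{pmatrix}0\\ \mathbf 1/\epsilon\end{pmatrix}.$$

Write the noise-free iterates on the nonnegative orthant as $(x^j,z^j/\epsilon)$. With $g^j=S(\mathbf 1-z^j)-\epsilon^2Ex^j$, they satisfy

$$x^{j+1}=\big(F_jx^j+\lambda_jE^Tg^j\big)_+,\qquad z^{j+1}=\big(z^j+\lambda_jSg^j\big)_+.\tag{2.2}$$

This recursion also makes sense for $\epsilon=0$. In that case $z^j=\mathbf 1-h^j$, which is positive for $j\ge1$, and the vectors $g^j=Sh^j$ are linearly independent. We can therefore choose $E$ so that, for $\epsilon=0$,

$$F_jx^j+\lambda_jE^Tg^j=(2D_{j+1}-I)\mathbf 1,\qquad 0\le j<k,$$

where $x^0=0$ and $x^j=D_j\mathbf 1$ for $j\ge1$.

No argument of a positive part in (2.2) now has a zero entry. The signs persist for small $\epsilon>0$, and then also $\|A_\epsilon\|<1$. For fixed $\epsilon$, they persist further under the perturbation $\delta b=\eta(d,0)$ with small $\eta>0$. The noise error divided by $\eta$ thus obeys (2.1) with $A_\epsilon$, $(d,0)$, and $D_j\oplus I$. As $\epsilon\to0$ it tends to $(e^k,0)$.

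(b) Choose $\ell_i$ with $\ell_i^Th^j=-\delta_{ij}$, and define

$$z^0=0,\qquad z^{j+1}=z^j+\lambda_jS^2(\mathbf 1-z^j)-\epsilon\ell_{j+1}.$$

For $\epsilon=0$, the numbers $\ell_i^T(\mathbf 1-z^i)$ and $\ell_i^T(z^j-z^i)$, $j\ne i$, all equal $-1$. Fix $\epsilon>0$ for which they remain negative. The closed convex set

$$C=\{(x,z):\ \ell_i^T(z-z^i)+\|(I-D_i)x\|\le0,\ \ 1\le i\le k\}$$

contains $(0,\mathbf 1)$. For small $\eta\ge0$ it also contains every $(\eta e^j,z^j)$, because $(I-D_i)e^i=0$.

We claim that these points are the iterates for the matrix $A\oplus S$ and the data $(\eta d,S\mathbf 1)$. By induction, the $i$th point to be projected is $(\eta v,z^i+\epsilon\ell_i)$, where $v=F_{i-1}e^{i-1}+\lambda_{i-1}A^Td$ and $D_iv=e^i$. For small $\eta$ and all $(x,z)\in C$,

$$\eta\big((I-D_i)v\big)^T(x-\eta e^i)+\epsilon\ell_i^T(z-z^i)\le(\eta\|v\|-\epsilon)\|(I-D_i)x\|\le0.$$

This inequality identifies $(\eta e^i,z^i)$ as the projection. Comparing $\eta>0$ with $\eta=0$ proves (b). ∎

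### 2.2. Lower bounds

The matrices in (2.1) can now be chosen freely, and one or two unknowns suffice for the following estimates.

PROPOSITION 2.2. *Let $c=\lambda_0/(2\sqrt2)$. For $k\ge1$ and $s_1,\dots,s_k\in[0,1]$,*

$$N_k^{\rm box}\ge c\prod_{j=1}^{k-1}\frac{\nu_j}{2},\tag{2.3}$$

$$N_k^{\rm box}\ge\frac c2\prod_{j=1}^{k-1}\max\Big(1,\frac{\lambda_j}4\Big),\tag{2.4}$$

$$N_k^{\rm cvx}\ge\frac{\lambda_0s_1}2\prod_{j=1}^{k-1}\Big(|1-\lambda_j|s_js_{j+1}+\sqrt{(1-s_j^2)(1-s_{j+1}^2)}\Big).\tag{2.5}$$

*Moreover, $N_k^{\rm box}\ge\frac12\sqrt{T_k}$ when $T_k\ge1$.*

*Proof.* Apply Proposition 2.1 twice, the second time with $D_1$ replaced by zero, and subtract the two final vectors. For either class of sets this gives

$$N_k\ge\tfrac12\lambda_0\|D_kF_{k-1}D_{k-1}\cdots F_1D_1A^Td\|.$$

Take $A=(1,1)/\sqrt2$ and $d=1$, and let $D_1$ keep the first coordinate. Partition $\{1,\dots,k-1\}$ into intervals. For an interval $J$,

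$$\prod_{j\in J}F_j=\frac12\begin{pmatrix}q+1&q-1\\q-1&q+1\end{pmatrix},\qquad q=\prod_{j\in J}(1-\lambda_j).$$

Each column has an entry of modulus $(1+|q|)/2$. We use $D=I$ inside $J$, and after its last step we keep only the coordinate belonging to that entry. The interval then contributes the factor $(1+|q|)/2$.

The partition into single indices gives (2.3). For (2.4), make each index with $\lambda_j>4$ a separate interval, which contributes $\lambda_j/2$. If there are $l$ such indices, the others form at most $l+1$ intervals, each contributing at least $1/2$.

For (2.5), take $A=(1,0)$, $d=1$, and $D_j=u_ju_j^T$ with $u_j=(\pm s_j,\sqrt{1-s_j^2})^T$. The signs can be chosen successively so that $u_{j+1}^TF_ju_j$ is the $j$th factor in (2.5).

Finally, the scalar choice $A=T_k^{-1/2}$, $d=1$, $D_j=1$ gives $e^k=\sqrt{T_k}\,(1-\pi_k(1/T_k))\ge(1-\exp(-1))\sqrt{T_k}$. ∎

### 2.3. Two inequalities

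Let $C$ be any closed convex set, and put $e^j=(x^j-\bar x^j)/\|\delta b\|$, $d=\delta b/\|\delta b\|$, and $y^j=Ae^j$. Since $P_C$ is firmly nonexpansive,

$$\|e^{j+1}\|^2\le(e^{j+1})^T\big(e^j+\lambda_jA^T(d-y^j)\big).$$

Using $\|y^{j+1}-y^j\|\le\|e^{j+1}-e^j\|$, we obtain the usual energy estimate in the form

$$\|e^{j+1}\|^2-\|e^j\|^2\le2\lambda_jd^Ty^{j+1}+2(1-\lambda_j)(y^j)^Ty^{j+1}-\|y^j\|^2-\|y^{j+1}\|^2.\tag{2.6}$$

For boxes, the matrices before and after a step are diagonal in the same basis. The next lemma uses this fact, and it is the source of the difference between the two classes. We write $\|x\|_W^2=x^TWx$.

LEMMA 2.3. *Let $0<a<1$, $\beta=4/(1+a)$, and $W=I-(1-a)B$. If $D$ and $D'$ are diagonal with entries in $[0,1]$, then*

$$\|D'(I-\beta B)Dv\|_W\le\|v\|_{W^{-1}}\qquad\text{for all }v.$$

*Proof.* The left side is convex in each of $D$ and $D'$, so we may assume that their entries are $0$ or $1$. Put $F=I-\beta B$. For an arbitrary vector $u$, let $s=D'u+Dv$ and $t=D'u-Dv$. We show that

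$$\Delta:=s^TFs-t^TFt-\|u+v\|_{W^{-1}}^2-\|u-v\|_{W^{-1}}^2\le0.$$

Since $\Delta=4u^TD'FDv-2\|u\|_{W^{-1}}^2-2\|v\|_{W^{-1}}^2$, the choice $u=WD'FDv$ then proves the lemma.

Let $h=\beta/2\in(1,2)$. We have $F\preceq I\preceq W^{-1}$ and

$$\|u-v\|_{W^{-1}}^2\ge2h\,t^T(u-v)-h^2t^TWt.$$

Furthermore, $1-a=2-2/h$, so

$$h^2W-F=(h^2-1)I+2h(2-h)B\preceq(4h-h^2-1)I.$$

It follows that

$$\Delta\le\sum_i\Big(s_i^2-(u_i+v_i)^2+(4h-h^2-1)t_i^2-2ht_i(u_i-v_i)\Big).$$

There are four cases for the $i$th term:

| $(D'_{ii},D_{ii})$ | value of the term |
|---|---|
| $(0,0)$ | $-(u_i+v_i)^2$ |
| $(1,0)$ | $-((h-1)u_i-v_i)^2$ |
| $(0,1)$ | $-((h-1)v_i-u_i)^2$ |
| $(1,1)$ | $-(h-1)^2(u_i-v_i)^2$ |

Hence $\Delta\le0$. ∎

## 3. Choice of relaxation parameters

### 3.1. Long steps for boxes

We first show that on a box, every second parameter may lie well outside the classical interval.

THEOREM 3.1. *Let $0\le a_0<1$ and $0<\beta_0<4/(1+a_0)$. Call $j$ short if $|1-\lambda_j|\le a_0$, and long otherwise. Assume that $\lambda_j\le\beta_0$ for every long index, and that no two consecutive indices are long. Then*

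$$N_k^{\rm box}=O(\sqrt k),$$

*with a constant depending only on $a_0$ and $\beta_0$. For every box $C$ and every $b$, the iterates converge to a solution of $\min_{x\in C}\|Ax-b\|$.*

*Proof.* Choose $a\in(a_0,1)$ with $\beta=4/(1+a)>\beta_0$, and let $W$ be as in Lemma 2.3. We first study sequences

$$q^{j+1}=D_{j+1}F_jq^j,\tag{3.1}$$

where $q^0$ is arbitrary and the $D_j$ are diagonal with entries in $[0,1]$.

Let $j$ be short, and put $v=F_jq^j$. For $t\in[0,1]$ we have $|1-\lambda_jt|\le1-(1-a_0)t\le1-(1-a)t$. Thus $F_jW^{-1}F_j\preceq I-(1-a_0)B$, that is,

$$\|v\|_{W^{-1}}^2\le\|q^j\|_W^2-(a-a_0)\|Aq^j\|^2.\tag{3.2}$$

Next, $W^{-1}\succeq I+(1-a)B$ and $\|v\|^2\ge\|q^{j+1}\|^2+\|v-q^{j+1}\|^2$. Therefore

$$\begin{aligned}\|v\|_{W^{-1}}^2&\ge\|q^{j+1}\|^2+(1-a)\big(\|A(v-q^{j+1})\|^2+\|Av\|^2\big)\\&\ge\|q^{j+1}\|^2+\tfrac12(1-a)\|Aq^{j+1}\|^2.\end{aligned}\tag{3.3}$$

In particular, $\|q^{j+1}\|_W\le\|v\|_{W^{-1}}$. If $j+1$ is long, write $F_{j+1}=\theta(I-\beta B)+(1-\theta)I$ with $\theta=\lambda_{j+1}/\beta$. Convexity, Lemma 2.3, and (3.3) give

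$$\begin{aligned}\|q^{j+2}\|_W^2&\le\theta\|v\|_{W^{-1}}^2+(1-\theta)\|q^{j+1}\|^2\\&\le\|v\|_{W^{-1}}^2-\tfrac12(1-\theta)(1-a)\|Aq^{j+1}\|^2.\end{aligned}$$

Put $\gamma=\min\{a-a_0,\ \frac12(1-\beta_0/\beta)(1-a)\}>0$. Together with (3.2), we have shown that successive short indices $j<j'$ satisfy

$$\|q^{j'}\|_W^2\le\|q^j\|_W^2-\gamma\sum_{j\le i<j'}\|Aq^i\|^2.\tag{3.4}$$

All parameters are below $4$, so $\|q^{j+1}\|\le3\|q^j\|$. Since $0$ or $1$ is short,

$$\sum_{j\ge0}\|Aq^j\|^2\le(1+9/\gamma)\|q^0\|^2.\tag{3.5}$$

We apply (3.5) to the adjoint of (2.1). For a unit vector $\xi$, put $p^k=D_k\xi$ and $p^j=D_jF_jp^{j+1}$. Then

$$\xi^Te^k=\sum_{j=0}^{k-1}\lambda_jd^TAp^{j+1}.$$

The sequence $p^k,\dots,p^1$ has the form (3.1) with the parameters in reverse order. These parameters, continued by ones, still satisfy the hypothesis. By (3.5) and the Cauchy–Schwarz inequality, $N_k^{\rm box}\le4\sqrt{(1+9/\gamma)k}$.

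It remains to prove convergence. The set $A(C)$ is a polyhedron, so a minimizer $x^*$ exists. It is a fixed point of every step, and hence $q^j=x^j-x^*$ satisfies (3.1). By (3.4) and (3.5), the iterates are bounded and $Ax^j\to Ax^*$. A cluster point $\hat x$ along the short indices is therefore a minimizer. Using (3.4) with $\hat x$ in place of $x^*$ gives convergence along these indices. The bound $\|q^{j+1}\|\le3\|q^j\|$ covers the others. ∎

The proof of the noise bound uses only (2.1). It therefore remains valid if $P_C$ is replaced by soft thresholding, or by the proximal map of any separable convex penalty.

### 3.2. Periodic strategies

For parameters of period $p$, define

$$r=\max\Big\{\sum_{j=0}^{p-1}|1-\lambda_j|\,w_jw_{j+1}:\ w_p=w_0,\ \ \sum_{j=0}^{p-1}w_j^2=1\Big\}.$$

This is the largest eigenvalue of a symmetric matrix of order $p$.

THEOREM 3.2. *Let the parameters be periodic. If $r<1$, then $N_k^{\rm cvx}$ has exact order $\sqrt k$. If $r>1$, then it grows exponentially.*

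*Proof.* Suppose $r<1$. In the notation of (2.6), put $Y^2=\sum_{j=0}^k\|y^j\|^2$ and $\Lambda^2=\sum_{j<k}\lambda_j^2$. Let $w_i\ge0$ be such that $w_i^2$ is the part of $Y^2$ with $j\equiv i\pmod p$. The Cauchy–Schwarz inequality in each residue class gives

$$\sum_{j<k}|1-\lambda_j|\,\|y^j\|\,\|y^{j+1}\|\le\sum_{i<p}|1-\lambda_i|w_iw_{i+1}\le rY^2.$$

Summing (2.6), with $y^0=0$, we find

$$0\le\|e^k\|^2-\|y^k\|^2\le2\Lambda Y-2(1-r)Y^2.$$

Hence $Y\le\Lambda/(1-r)$ and $\|e^k\|^2\le2\Lambda Y+Y^2=O(k)$. The matching lower bound is the last claim of Proposition 2.2.

Suppose $r>1$. The coefficients in the definition of $r$ are nonnegative, so some admissible $w$ with positive entries gives a value $r'>1$. Extend $w$ periodically and take $s_j=\epsilon w_j$ in (2.5). The product over one period is $1+\epsilon^2(r'-1)+O(\epsilon^4)$, which exceeds $1$ for small $\epsilon$. ∎

COROLLARY 3.3. *Let $\lambda_0$ and $\lambda_1$ alternate.*

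(a) *$N_k^{\rm cvx}$ has exact order $\sqrt k$ if $\nu_0+\nu_1<4$, and grows exponentially if $\nu_0+\nu_1>4$.*

(b) *$N_k^{\rm box}$ has exact order $\sqrt k$ if $\nu_0\nu_1<4$, and grows exponentially if $\nu_0\nu_1>4$.*

*Proof.* For $p=2$ we have $r=(\nu_0+\nu_1)/2-1$, which gives (a). The upper bound in (b) is Theorem 3.1 with $a_0=\min(\nu_0,\nu_1)-1$ and $\beta_0=\max(\nu_0,\nu_1)$. Proposition 2.2 supplies both lower bounds. ∎

REMARK 3.4. Inserting more short steps does not permit longer ones. In any periodic strategy, a single $\lambda_j>4$ makes $N_k^{\rm box}$ grow exponentially, by (2.4). A single $\lambda_j>3$ does the same for $N_k^{\rm cvx}$, since $r\ge|1-\lambda_j|/2$.

### 3.3. The largest mean parameter

We now drop periodicity and allow unbounded parameters.

THEOREM 3.5. *For every sequence of positive parameters,*

$$N_k^{\rm box}=o(T_k)\ \Longrightarrow\ \limsup_{k\to\infty}\frac{T_k}k\le\frac52,\qquad N_k^{\rm cvx}=o(T_k)\ \Longrightarrow\ \limsup_{k\to\infty}\frac{T_k}k\le2.$$

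*Each constant can be approached arbitrarily closely by strategies whose amplification is $O(\sqrt k)$. If the parameters are bounded and $\liminf T_k/k$ exceeds one of the constants, then the corresponding amplification grows exponentially.*

*Proof.* Put $\tilde\nu_j=\min(\nu_j,4)\in[1,4]$ and $E_k=\sum_{j=1}^{k-1}(\lambda_j-4)_+$. Then

$$T_k\le\lambda_0+E_k+\sum_{j=1}^{k-1}\tilde\nu_j.$$

The product in (2.4) is at least $1+E_k/4$, so $E_k\le8N_k^{\rm box}/c$.

By concavity, $t\le\frac52+\frac32\log_2(t/2)$ on $[1,4]$. Combining this with (2.3), we get

$$T_k\le\lambda_0+E_k+\frac52k+\frac32\log_2\frac{N_k^{\rm box}}c.\tag{3.6}$$

For convex sets, fix $s\in(0,\frac12]$ and take $s_j=\sqrt s$ in (2.5). The $j$th factor is at least $1+s(\tilde\nu_j-2)$. Since $\log(1+t)\ge t-t^2$ for $t\ge-\frac12$, its logarithm is at least $s(\tilde\nu_j-2)-4s^2$. Thus

$$T_k\le\lambda_0+E_k+(2+4s)k+\frac1s\log\frac{2N_k^{\rm cvx}}{\lambda_0\sqrt s}.\tag{3.7}$$

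If the relevant amplification is $o(T_k)$, then $E_k$ and the logarithmic term are at most $o(T_k)$. The two implications follow from (3.6) and (3.7), letting $s\to0$ in the second case.

If all $\lambda_j\le\hat\lambda$, then $(\lambda_j-4)_+\le\hat\lambda\log\max(1,\lambda_j/4)$. Hence (2.4) gives $E_k\le\hat\lambda\log(2N_k^{\rm box}/c)$. Inserting this in (3.6), or in (3.7) with small $s$, proves exponential growth.

For sharpness, apply Corollary 3.3 to the pair $(1,4-\epsilon)$ for boxes and to the pair $(2-\epsilon,2-\epsilon)$ for convex sets. ∎

### 3.4. Convergent parameter sequences

For fixed and diminishing parameters the two classes behave alike, and the leading constant can be found.

THEOREM 3.6. *If $\lambda_k\to\lambda_*\in[0,2)$ and $T_k\to\infty$, then*

$$N_k^{\rm box}\sim N_k^{\rm cvx}\sim\sqrt{T_k/2}.$$

*Proof.* Choose $j_0$ and $\hat\lambda<2$ with $\lambda_j\le\hat\lambda$ for $j\ge j_0$. For such $j$, put $s=y^{j+1}+y^j$ and $t=y^{j+1}-y^j$. The right side of (2.6) is

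$$\lambda_jd^Ts-\frac{\lambda_j}2\|s\|^2+\lambda_jd^Tt-\Big(1-\frac{\lambda_j}2\Big)\|t\|^2\le\frac{\lambda_j}2+\lambda_*d^Tt+\frac{(\lambda_j-\lambda_*)^2}{4-2\lambda_j}.$$

On summation the middle term telescopes. The last term is $o(\lambda_j)$, and $\|e^{j_0}\|$ is bounded in terms of the parameters alone. Uniformly over all problems,

$$\|e^k\|^2\le T_k/2+\lambda_*\|e^k\|+o(T_k).$$

This proves the upper bound for $N_k^{\rm cvx}$.

For the lower bound we begin with an example in the plane. Fix $\tau>0$, and put $\mu=1-\exp(-\tau)$ and $G(y,n)=(y+\mu(1-y),n)$. Starting from $w^0=0$, define $w^i=(y_i,n_i)$ by

$$\tilde y_i=y_{i-1}+\mu(1-y_{i-1}),\qquad y_i=\min(\tilde y_i,\tfrac12),\qquad n_i(n_i-n_{i-1})=y_i(\tilde y_i-y_i),$$

taking the root $n_i\ge n_{i-1}$. Then $w^i$ is nonzero and orthogonal to $G(w^{i-1})-w^i$. So $w^i=(I-f_if_i^T)G(w^{i-1})$ for a unit vector $f_i$ orthogonal to $w^i$. For large $i$ we have $n_i(n_i-n_{i-1})=\mu/4$. Consequently $n_i\to\infty$ and $n_i^2-n_{i-1}^2\to\mu/2$, which gives

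$$\|w^K\|^2/K\to\mu/2\qquad(K\to\infty).\tag{3.8}$$

We now reproduce this example with coordinate projectors, using the idea of Naimark's dilation. Fix positive integers $K$ and $R$. Since $K^{-1}\sum_{i\le K}f_if_i^T\preceq I$, there is a matrix $V\in\mathbb R^{(K+2)\times2}$ with $V^TV=I$ whose $i$th row is $f_i^T/\sqrt K$ for $i\le K$. For large $k$, put

$$\kappa=\sqrt{K\tau/T_k}\le1,\qquad A=\begin{pmatrix}\kappa\,(1,0)V^T\\I-VV^T\end{pmatrix},\qquad d=(1,0,\dots,0)^T.$$

Then $\|A\|\le1$. In (2.1), write $\kappa e=Vw+w^\perp$ with $w=(y,n)$ and $V^Tw^\perp=0$. A step with $D=I$ multiplies $1-y$ by $1-\lambda_j\kappa^2$, leaves $n$ unchanged, and multiplies $w^\perp$ by $1-\lambda_j$. When $w^\perp=0$, setting the $i$th coordinate of $e$ to zero replaces $w$ by $(I-f_if_i^T/K)w$.

Divide the $k$ steps into $K$ consecutive groups, each consisting of $R$ consecutive runs. As the parameters are bounded, we can arrange that their sum is $T_k/K+o(T_k)$ over the first run of each group, and $\sqrt{T_k}+O(1)$ over every other run. At the end of each run in group $i$, set coordinate $i$ to zero. Elsewhere take $D=I$.

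Let $k\to\infty$. Over every run $\prod(1-\lambda_j)\to0$, because $|1-\lambda_j|\le\exp(-c'\lambda_j)$ for $j\ge j_0$ and some $c'>0$. Before its final projection, a first run therefore acts in the limit as $(w,w^\perp)\mapsto(G(w),0)$, and any other run as $(w,w^\perp)\mapsto(w,0)$. Hence group $i$ acts in the limit as

$$w\mapsto(I-f_if_i^T/K)^R\,G(w).$$

The matrix power tends to $I-f_if_i^T$ as $R\to\infty$. Proposition 2.1(a) now yields

$$\liminf_{k\to\infty}\frac{(N_k^{\rm box})^2}{T_k}\ge\frac{\|w^K\|^2}{K\tau}.$$

Let $K\to\infty$ and then $\tau\to0$. By (3.8), the right side tends to $1/2$. ∎

## 4. Examples

**Fixed parameters and the $\Psi$-strategies.** By [8, Proposition 2.3], the polynomial $g_{k-1}(y)=(2k-1)y^{k-1}-(y^{k-2}+\dots+1)$ has a unique root $\zeta_k\in(0,1)$ for $k\ge2$. For $t>0$,

$$k^{-1}g_{k-1}(1-t/k)\to\frac{1+2t-\exp t}{t\exp t}.$$

The limit changes sign at the positive root $z\approx1.2564$ of $\exp z=1+2z$. Hence $k(1-\zeta_k)\to z$.

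For a fixed $\lambda\le1$, the unconstrained bound [8, (3.4)] is therefore

$$\sqrt\lambda\,\frac{1-\zeta_k^k}{\sqrt{1-\zeta_k}}\sim\frac{1-\exp(-z)}{\sqrt z}\sqrt{\lambda k}\approx0.638\sqrt{\lambda k}.$$

Theorem 3.6 shows that nonnegativity constraints alone raise this constant to $1/\sqrt2\approx0.707$, and that no convex constraint raises it further.

The $\Psi_1$ and $\Psi_2$ strategies of [8] use $\lambda_k=2(1-\zeta_k)$ and $\lambda_k=2(1-\zeta_k)/(1-\zeta_k^k)^2$ for $k\ge2$. For both classes of sets, Theorem 3.6 gives

$$N_k\sim\sqrt{z\log k}\quad(\Psi_1),\qquad N_k\sim\frac{\sqrt{z\log k}}{1-\exp(-z)}\quad(\Psi_2).$$

**Superstep cycles.** Consider cycles of the kind used in [10], in which the numbers

$$\cos^{-2}\frac{(2j+1)\pi}{2(2p+1)},\qquad j=0,\dots,p-1,$$

are repeated in any fixed order. They all exceed $1$, and their product is $4^p/(2p+1)$. For $p=2$ the product is $16/5<4$, so Theorem 3.1 gives convergence on every box and $N_k^{\rm box}=O(\sqrt k)$. For $p\ge3$ the product exceeds $2^p$, so $N_k^{\rm box}$ grows exponentially by (2.3).

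**Silver steps.** In [1, 3], $\lambda_j=1+(1+\sqrt2)^{i-1}$, where $2^i$ is the largest power of $2$ dividing $j+1$. The values $\sqrt2$, $2$, and $2+\sqrt2$ have densities $\frac12$, $\frac14$, and $\frac18$, and all other values exceed $6$. The geometric mean is thus asymptotically at least

$$2^{1/4}\,2^{1/4}\,3^{1/8}\,6^{1/8}=288^{1/8}>2.$$

By (2.3), $N_k^{\rm box}$ grows exponentially, although the objective value converges at an accelerated rate along $k=2^l-1$ [3].

## 5. Conclusion

Once constraints are imposed, control of the worst-case noise error limits the mean of any precomputed relaxation strategy. In the original scaling, the limit is $2/\sigma_1^2$ for general convex sets, and fixed parameters come arbitrarily close to it. For boxes the limit is $5/(2\sigma_1^2)$. It is approached by alternating $1/\sigma_1^2$ with a parameter just below $4/\sigma_1^2$, and this strategy converges to a constrained least squares solution.

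The lower bounds use small noise and problems that depend on $k$. They exclude uniform error bounds, but do not predict the behavior on a particular tomographic problem. We have not treated equality in Theorem 3.2 and Corollary 3.3, and the full stability region for boxes with period three or more remains open.
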